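# Global Strong Convexity of Time-of-Arrival-Based Network Localization: Criteria, Hardness, and Anchor Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the squared-range least-squares formulation of sensor network localization is globally strongly convex. Pun and So settled this question for a single source. We allow any number of sensors, any measurement graph, and arbitrary nonnegative weights and noise. When linked sensors have the same weighted anchor centroid, we obtain a necessary and sufficient eigenvalue condition whose one-sensor case is their theorem. In a general network, each sensor must pass the single-source test on its own. When this holds, a closed-form quantity determines, within a factor of two, the weight of the inter-sensor measurements at which convexity is lost. Achieving any smaller constant factor is NP-hard in every fixed dimension $d$, even with noiseless data and unit weights. Lastly, we consider dense range-limited Poisson networks with vanishing relative noise, in which the anchors extend one radio range beyond the sensor region. For an explicit radial weighting, strong convexity has a sharp threshold at anchor fraction $d/(d+2)$. For unit weights in the plane, the transition lies between $0.5$ and $0.584$.

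**Keywords:** sensor network localization, time of arrival (TOA), global strong convexity, hardness of approximation, random geometric graphs

## 1. Introduction

Wireless devices can often measure signal travel times to one another as well as to base stations. Their positions are then estimated jointly, usually by applying a descent method to a least-squares objective. It is useful to know in advance whether this objective is strongly convex, because the choice of starting point is then immaterial.

Let $x_1^\star,\dots,x_n^\star\in\mathbb R^d$ be unknown sensor positions and $a_1,\dots,a_m\in\mathbb R^d$ be known anchors. The arrival times yield ranges $r_{ik}\approx\|x_i^\star-a_k\|$ and $s_{ij}=s_{ji}\approx\|x_i^\star-x_j^\star\|$. These receive weights $\omega_{ik}\ge0$ and $\nu_{ij}=\nu_{ji}\ge0$, where $\nu_{ii}=0$ and a missing measurement has weight zero. For $X=(x_1,\dots,x_n)$ and $t\ge0$, consider

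$$
\min_X\; F_t(X):=\sum_{i,k}\omega_{ik}\big(\|x_i-a_k\|^2-r_{ik}^2\big)^2+t\sum_{i<j}\nu_{ij}\big(\|x_i-x_j\|^2-s_{ij}^2\big)^2. \tag{NLS}
$$

The usual objective is $F_1$. The parameter $t$ lets us measure how much cooperation between sensors is compatible with convexity.

For $n=1$ and unit weights, Pun and So [10, Theorem 1] proved that the Hessian is positive definite everywhere if and only if

$$
R^2<\frac2m\lambda_{\min}\Big(\sum_{k=1}^m(a_k-c)(a_k-c)^T\Big), \tag{1}
$$

where $c$ is the centroid of the anchors and $R^2=\frac1m\sum_k(r_{1k}^2-\|a_k-c\|^2)$. They asked whether their analysis extends to networks. Their proof shows that the curvature is smallest at the centroid. In a network, different sensors hear different anchors, and the configuration of least curvature depends on the direction being tested. This paper determines how much of (1) survives.

### 1.1. Related Works

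The single-source problem can be solved globally as a generalized trust region subproblem [2]. Larsson et al. [7] reduce its weighted version to an eigenvalue problem. The expansion about the anchor centroid used below comes from this single-source literature [7, 10].

The closest result on networks that we know of is due to Lei, Zhang, and Ye [8, Theorem 3.2]. For a family of losses that includes the unit-weight $F_1$, they show that a random unit-disk network is non-convex with high probability when the anchors are fixed and the number of sensors grows. Their test places all sensors at one point, as does our necessary condition. Their theorem gives neither a sufficient condition for convexity nor the proportion of anchors required.

Another line of work concerns spurious local minima of the anchor-free objective. For complete graphs with exact data, these disappear when the dimension is relaxed [4, 5], and one extra dimension suffices [11]. Those results do not address convexity.

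Ahmadi et al. [1] proved that deciding convexity or strong convexity of a general quartic polynomial is NP-hard. Their instances are not of the form (NLS), and (1) shows that this form can make the question easy. Our reduction starts instead from a theorem of Feder and Hell [6] on graph homomorphisms.

### 1.2. Our Contributions

- *Geometric Perspective:* We bound the least curvature of $F_t$ from both sides for every network (Theorem 1). The lower bound is exact when linked sensors share their anchor centroid, which extends (1) to any number of sensors (Corollary 1). Whenever $F_0$ is strongly convex, the bounds locate the critical value of $t$ within a factor of two (Corollary 2).

- *Computational Perspective:* Unless P = NP, no polynomial-time algorithm achieves a constant factor below two, and none decides strong convexity for all networks. This holds in every fixed dimension with noiseless data and unit weights (Theorem 2).

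- *Probabilistic Perspective:* For dense Poisson networks with an anchor margin and vanishing relative noise, we show that convexity requires an anchor fraction of at least $d/(d+2)$ throughout a class of radial weightings. An explicit weighting in the class attains this value (Theorem 3 and Example 3).

### 1.3. Notation

We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_d$ for the standard basis, $B(x,\rho)$ for a closed ball, and $\otimes$ for the Kronecker product. The symbol $\mathrm{Diag}$ forms a (block) diagonal matrix. We set

$$
\mu_t:=\inf_X\lambda_{\min}(\nabla^2F_t(X)).
$$

Thus $F_t$ is convex if and only if $\mu_t\ge0$, and strongly convex if and only if $\mu_t>0$.

## 2. Optimization Landscape

For sensor $i$, let $m_i=\sum_k\omega_{ik}$ and $c_i=m_i^{-1}\sum_k\omega_{ik}a_k$, with $c_i=0$ if $m_i=0$. Define

$$
A_i:=2\sum_k\omega_{ik}(a_k-c_i)(a_k-c_i)^T-\sum_k\omega_{ik}\big(r_{ik}^2-\|a_k-c_i\|^2\big)I,\qquad \alpha_i:=\lambda_{\min}(A_i).
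$$

The inequality $\alpha_i>0$ is the weighted form of (1) for sensor $i$. For the links between sensors, define

$$
W_{ij}:=\nu_{ij}s_{ij}^2,\qquad \delta_i:=\sum_jW_{ij},\qquad D:=\mathrm{Diag}(\delta_1,\dots,\delta_n).
$$

Let $\theta$ be the least nonnegative number with $W+\theta D\succeq0$. We have $\theta\le1$, because $y^T(D+W)y=\sum_{i<j}W_{ij}(y_i+y_j)^2$.

**Theorem 1.** *Let $t\ge0$ and $M_t:=\mathrm{Diag}(A_1,\dots,A_n)-t(D-W)\otimes I_d$. Then*

$$
\min_i\big(\alpha_i-(1+\theta)t\delta_i\big)\le\lambda_{\min}(M_t)\le\frac{\mu_t}{4}\le\min_i(\alpha_i-t\delta_i). \tag{2}
$$

*If $c_i=c_j$ whenever $\nu_{ij}>0$, then $\mu_t=4\lambda_{\min}(M_t)$. In that case, $F_t$ is strongly convex if and only if $M_t\succ0$.*

*Proof.* Put $q(y,v)=\|y\|^2\|v\|^2+2\langle y,v\rangle^2$. The second derivative of $y\mapsto(\|y\|^2-r^2)^2$ in direction $v$ equals $4q(y,v)-4r^2\|v\|^2$. Since $q(\cdot,v)$ is a quadratic form and $\sum_k\omega_{ik}(a_k-c_i)=0$, we have

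$$
\sum_k\omega_{ik}\big(q(x-a_k,v)-r_{ik}^2\|v\|^2\big)=m_i\,q(x-c_i,v)+v^TA_iv.
$$

For $V=(v_1,\dots,v_n)$, write $Q_t(X,V)=\frac14V^T\nabla^2F_t(X)V$. Summing over all measurements gives

$$
Q_t(X,V)=V^TM_tV+\sum_im_i\,q(x_i-c_i,v_i)+t\sum_{i<j}\nu_{ij}\,q(x_i-x_j,v_i-v_j). \tag{3}
$$

The first inequality in (2) follows from $D-W\preceq(1+\theta)D$, and the second from $q\ge0$.

For the third, fix $i$ and place every sensor at $c_i$. Let $v_i$ be a unit eigenvector of $A_i$ for $\alpha_i$, and let $v_j=0$ for $j\ne i$. Every $q$-term in (3) vanishes, so $Q_t(X,V)=\alpha_i-t\delta_i$.

Finally, suppose that linked sensors share their centroid. At $X=(c_1,\dots,c_n)$, the $q$-terms contribute nothing for any $V$. Hence $\nabla^2F_t(X)=4M_t$ there. □

When every sensor hears every anchor, the criterion takes the same form as (1).

**Corollary 1.** *Suppose that $\omega_{ik}=1$ for all $i,k$, and let $R_i^2=\frac1m\sum_k(r_{ik}^2-\|a_k-c\|^2)$. For arbitrary links between the sensors, $F_t$ is strongly convex if and only if*

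$$
\lambda_{\max}\Big(\mathrm{Diag}(R_1^2,\dots,R_n^2)+\frac tm(D-W)\Big)<\frac2m\lambda_{\min}\Big(\sum_{k}(a_k-c)(a_k-c)^T\Big).
$$

*Proof.* With $S=\sum_k(a_k-c)(a_k-c)^T$, we have

$$
M_t=I_n\otimes2S-\big(m\,\mathrm{Diag}(R_1^2,\dots,R_n^2)+t(D-W)\big)\otimes I_d.
$$

The eigenvalues of $M_t$ are the differences between those of $2S$ and those of the matrix in parentheses. Apply Theorem 1. □

By (2), no $F_t$ is strongly convex if some $\alpha_i\le0$. If all $\alpha_i>0$ and $W=0$, then every $F_t$ is strongly convex. We call the remaining networks, in which all $\alpha_i>0$ and $W\ne0$, *admissible*. For these, define the *critical weight* $\tau$ and its estimate $\bar\tau$ by

$$
\tau:=\sup\{t\ge0:\mu_t>0\},\qquad \bar\tau:=\min_{i:\,\delta_i>0}\frac{\alpha_i}{\delta_i}.
$$

**Corollary 2.** *In an admissible network, $F_t$ is strongly convex for $0\le t<\tau$ and non-convex for $t>\tau$. Moreover,*

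$$
\frac{\bar\tau}{2}\le\frac{\bar\tau}{1+\theta}\le\tau\le\bar\tau. \tag{4}
$$

*Proof.* The function $t\mapsto\mu_t$ is an infimum of affine functions, hence concave, and $\mu_0>0$. Therefore $\mu_t\ge0$ implies $\mu_{t'}>0$ for $0\le t'<t$. This proves the first claim, and (4) follows from (2). □

Each sensor can compute $\alpha_i/\delta_i$ from its own measurements, so a safe value of $t$ is available before any position is estimated. For $t<\tau$, gradient descent with backtracking converges linearly to the unique minimizer from every starting point. This is the standard result for strongly convex functions whose Hessian is bounded on the initial sublevel set [3, Section 9.3].

The next two examples lie at opposite ends of (4).

**Example 1.** Space $m\ge3$ anchors evenly on a circle of radius $\ell$ about the origin of $\mathbb R^2$. Put two linked sensors at $\pm y$, where $0<\|y\|<\ell$, and use exact ranges and unit weights. Each sensor satisfies (1). By Corollary 1, $F_1$ is strongly convex if and only if $(1+8/m)\|y\|^2<\ell^2$. Here $\tau=\bar\tau/2$.

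**Example 2.** In an admissible network, suppose that all pairs of sensors are linked, with $s_{ij}>0$ and $\nu_{ij}=s_{ij}^{-2}$. Then $W=\mathbf 1\mathbf 1^T-I$ and $\theta=1/(n-1)$. Hence $(1-1/n)\bar\tau\le\tau\le\bar\tau$, whichever anchors each sensor hears.

## 3. Computational Complexity

The lower bound in (4) discards the nonnegative terms in (3), so one might hope to improve it by a more elaborate computation, such as a semidefinite program. We show that this is impossible in the worst case unless P = NP. In this section, the measurement graph is arbitrary and distinct nodes may occupy the same position.

**Theorem 2.** *Fix $d\ge1$ and a rational $\varepsilon\in(0,1/4]$. Consider admissible networks in $\mathbb R^d$ with rational coordinates, exact ranges, weights in $\{0,1\}$, and $\frac32\le\bar\tau\le\frac32+\varepsilon$. It is NP-hard to distinguish between*

$$
\tau\le\tfrac34(1+\varepsilon)\qquad\text{and}\qquad\tau\ge\tfrac32(1-\varepsilon).
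$$

*Consequently, unless P = NP, no polynomial-time algorithm decides whether $F_1$ is convex or whether it is strongly convex. Nor can one compute a number $T$ with $\tau\le T\le C\tau$ for any constant $C<2$.*

Let $H$ be a simple graph with four terminals $z_{00},z_{01},z_{11},z_{10}$ that induce a 4-cycle in this order. A *retraction* of $H$ is a labeling $\varphi:V(H)\to\{0,1\}^2$ such that $\varphi(z_{ab})=(a,b)$ and the labels of adjacent vertices agree in at least one coordinate.

**Fact 1** (Feder and Hell [6]). *Deciding whether $H$ has a retraction is NP-complete.*

Specifically, [6] proves that the list homomorphism problem is NP-complete for every fixed reflexive target graph that is not an interval graph. The reflexive 4-cycle is such a target. To obtain Fact 1, add the four terminals to the input graph, and join each vertex to the terminal opposite every label missing from its list.

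The connection with (3) is that $q(x-x',v-v')$ vanishes exactly when $x=x'$ or $v=v'$. This is the edge constraint of a retraction.

*Proof of Theorem 2.* We first build a network with integer weights and then remove the weights.

**Step 1: Construction.** Let $H$ have $E\ge4$ edges, and let $N=\lceil4/\varepsilon^2\rceil$. Introduce the following sensors: a *hub* $o$, *leaves* $\ell_1,\dots,\ell_N$, and *guards* $g_1,\dots,g_N$. For each pair $i<j$, add a copy $H_{ij}$ of $H$ with

$$
z_{00}=g_i,\qquad z_{01}=g_j,\qquad z_{10}=\ell_i,\qquad z_{11}=\ell_j.
$$

The non-terminal vertices of these copies are new *auxiliary* sensors, $n_0$ in total. Set

$$
C_0=N+1+(2+6dN^2)n_0+12N^3,\qquad \rho=\lceil C_0/\varepsilon\rceil,\qquad K=24E^2N^2\rho^2.
$$

Each edge in the union of the copies is a *short link* of weight $K$. Each pair $o\ell_i$ is a *long link* of weight $1$. The true position of the hub is $\rho e_1$, and all other sensors are at the origin. Thus short links have range $0$ and long links have range $\rho$.

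Give each sensor $u$ its own $2d$ anchors $c_u\pm b_ue_l$ ($l=1,\dots,d$), each of weight $\kappa_u$. With exact ranges,

$$
A_u=\alpha_uI,\qquad \alpha_u=4\kappa_ub_u^2-2d\kappa_u\|x_u^\star-c_u\|^2.
$$

By bisection, we find in polynomial time a rational $b_u$ with $\hat\alpha_u\le\alpha_u\le\hat\alpha_u+1$, where the parameters are as follows.

| Sensor $u$ | $c_u$ | $\kappa_u$ | $\hat\alpha_u$ |
|---|---|---|---|
| hub | $0$ | $1$ | $\frac32N\rho^2$ |
| leaf $\ell_i$ | $ie_1$ | $K$ | $\frac32\rho^2$ |
| guard | $0$ | $1$ | $K+1$ |
| auxiliary | $0$ | $1$ | $1$ |

We have $\delta_o=N\rho^2$ and $\delta_{\ell_i}=\rho^2$, and all other $\delta_u$ vanish. The network is therefore admissible, with $\frac32\le\bar\tau\le\frac32+\rho^{-2}\le\frac32+\varepsilon$. Also,

$$
V^TM_tV=\sum_u\alpha_u\|v_u\|^2-t\rho^2\sum_{i=1}^N\|v_o-v_{\ell_i}\|^2. \tag{5}
$$

**Step 2: $H$ has a retraction $\varphi=(\varphi_1,\varphi_2)$.** Let $t=\frac34(1+\varepsilon)<1$. Set $x_o=0$ and $v_o=-e_1$. For a vertex $u$ of $H_{ij}$, set

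$$
v_u=\varphi_1(u)e_1,\qquad x_u=\begin{cases}ie_1&\text{if }\varphi_2(u)=0,\\ je_1&\text{if }\varphi_2(u)=1.\end{cases}
$$

These choices agree on the shared terminals, since they always give $x_{\ell_i}=x_{g_i}=ie_1$, $v_{\ell_i}=e_1$, and $v_{g_i}=0$.

In (3), the $q$-term of every short link vanishes. So does $m_uq(x_u-c_u,v_u)$ when $u$ is the hub, a leaf, or a guard. For an auxiliary sensor, this last term is at most $6dN^2$. The $q$-term of a long link is at most $12N^2$. Together with (5), this gives

$$
\begin{aligned}
Q_t(X,V)&\le(3N\rho^2+N+1+2n_0)-4tN\rho^2+6dN^2n_0+12N^3\\
&=C_0-3\varepsilon N\rho^2<0.
\end{aligned}
$$

Hence $F_t$ is non-convex.

**Step 3: $H$ has no retraction.** Let $t=\frac32(1-\varepsilon)>1$, and take arbitrary $X$ and $V$. Let $\sigma_1\ge\sigma_2$ be the two largest of the numbers $\|v_{\ell_i}\|$, counted with multiplicity. Define

$$
\Pi=\sum_i\|v_{g_i}\|^2+\sum_i\|x_{\ell_i}-ie_1\|^2\|v_{\ell_i}\|^2+\sum_{uu'\text{ short}}\|x_u-x_{u'}\|^2\|v_u-v_{u'}\|^2.
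$$

We use the following lemma, which is proved below.

**Lemma 1.** *If $H$ has no retraction, then $\Pi\ge\sigma_2^2/(16E^2)$ for all $X$ and $V$.*

Let $U=N\|v_o\|^2+\sum_i\|v_{\ell_i}\|^2$, and let $U'$ be the sum of $\|v_u\|^2$ over the guards and auxiliary sensors. We have $q(y,v)\ge\|y\|^2\|v\|^2$, $m_{\ell_i}\ge K$, and $t\ge1$. Hence (3) and (5) imply

$$
Q_t(X,V)\ge\rho^2\Big(\tfrac32U-t\sum_i\|v_o-v_{\ell_i}\|^2\Big)+U'+K\Pi. \tag{6}
$$

The arithmetic–geometric mean inequality gives

$$
2\|v_o\|\sigma_1\le\frac U{\sqrt N},\qquad 2N\|v_o\|\sigma_2\le\frac U{\sqrt N}+N^{3/2}\sigma_2^2.
$$

Since $2/\sqrt N\le\varepsilon$, it follows that

$$
\sum_i\|v_o-v_{\ell_i}\|^2\le U+2\|v_o\|(\sigma_1+N\sigma_2)\le(1+\varepsilon)U+N^2\sigma_2^2.
$$

Lemma 1 gives $K\Pi\ge\frac32N^2\rho^2\sigma_2^2\ge tN^2\rho^2\sigma_2^2$. Substituting both estimates into (6) and using $\varepsilon\rho\ge1$, we obtain

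$$
Q_t(X,V)\ge\tfrac32\varepsilon^2\rho^2U+U'\ge\|V\|^2.
$$

Hence $F_t$ is strongly convex.

**Step 4: Unit weights.** Replace each sensor other than the hub by $K$ copies with the same true position and the same anchors. Replace each short link by the $K^2$ unit-weight links between the copies of its endpoints. Join the hub to every copy of every leaf with weight $1$, and multiply the weights of the hub's anchors by $K$. Lastly, replace each anchor of weight $\kappa$ by $\kappa$ coincident anchors of weight $1$.

The new network has size polynomial in that of $H$. It is admissible and has the same ratios $\alpha_u/\delta_u$. Its objective is

$$
G_t(\tilde X)=K\,\mathbb E\big[F_t(X)\big],
$$

where $X$ is obtained from $\tilde X$ by choosing one copy of each sensor independently and uniformly.

If $F_t$ is strongly convex with modulus $\mu$, averaging its Hessian inequality shows that $G_t$ is strongly convex with modulus at least $\mu$. If $F_t$ is non-convex, then so is $G_t$, which equals $KF_t$ on the subspace where all copies of each sensor agree.

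Fact 1 and Corollary 2 now give the stated gap. The consequences follow because $\frac34(1+\varepsilon)<1<\frac32(1-\varepsilon)$ and the ratio of these endpoints tends to $2$ as $\varepsilon\to0$. □

*Proof of Lemma 1.* We use random threshold rounding, a standard device for cut problems. Let $\eta=1/(4E)\le1/16$, and suppose that $\Pi<\eta^2\sigma_2^2$. Then $\sigma_2>0$, and every summand of $\Pi$ is less than $\eta^2\sigma_2^2$.

Choose $i<j$ with $\|v_{\ell_i}\|,\|v_{\ell_j}\|\ge\sigma_2$. For $k\in\{i,j\}$, we have

$$
\|v_{g_k}\|<\eta\sigma_2,\qquad\|x_{\ell_k}-ke_1\|<\eta.
$$

The pair $\ell_kg_k$ is a short link and $\|v_{\ell_k}-v_{g_k}\|\ge\sigma_2/2$, so $\|x_{\ell_k}-x_{g_k}\|<2\eta$. Thus both $x_{\ell_k}$ and $x_{g_k}$ lie within $3\eta<1/4$ of $ke_1$.

On the vertices of $H_{ij}$, define

$$
\psi_1(u)=\|v_u\|/\sigma_2,\qquad\psi_2(u)=\|x_u-ie_1\|.
$$

At the terminal $z_{ab}$, the value of $\psi_1$ is below $1/4$ if $a=0$ and above $3/4$ if $a=1$. The same holds for $\psi_2$ with $b$ in place of $a$.

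Draw $\zeta_1,\zeta_2$ independently and uniformly from $[1/4,3/4]$. Set $\varphi_l(u)=1$ if $\psi_l(u)\ge\zeta_l$, and $\varphi_l(u)=0$ otherwise. Every terminal receives its prescribed label. For an edge $uu'$, the probability that both coordinates differ is at most

$$
4\,|\psi_1(u)-\psi_1(u')|\,|\psi_2(u)-\psi_2(u')|\le\frac{4\|v_u-v_{u'}\|\,\|x_u-x_{u'}\|}{\sigma_2}<4\eta=\frac1E.
$$

A union bound over the $E$ edges shows that some outcome is a retraction, which is a contradiction. □

## 4. Random Networks

We now show that Theorem 1 gives much sharper information on random networks than in the worst case.

Normalize the radio range to $1$, and fix $d\ge2$ and an *anchor fraction* $p\in(0,1)$. The sensors form a Poisson process of intensity $(1-p)\Lambda$ on $[0,L]^d$. The anchors form an independent Poisson process of intensity $p\Lambda$ on $[-1,L+1]^d$. We let $\Lambda\to\infty$, and the integer $L\ge3$ may vary subject to $\log L=o(\Lambda)$. Each squared range may have an arbitrary relative error of size at most $\varepsilon_\Lambda$, where $\varepsilon_\Lambda\to0$ is deterministic.

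Fix a radial, Riemann integrable *profile* $h:\mathbb R^d\to[0,1]$ that vanishes outside $B(0,1)$ and has positive integral. A sensor–anchor or sensor–sensor pair with true displacement $z$ receives weight $h(z)/\|z\|^2$. The unit-weight disk model corresponds to $h(z)=\|z\|^2$ on $B(0,1)$. Define

$$
\hat h(\xi)=\int h(z)\cos\langle\xi,z\rangle\,dz,\qquad h_0=\hat h(0),\qquad\theta_h=-\inf_\xi\frac{\hat h(\xi)}{h_0}\in[0,1].
$$

**Theorem 3.** *In the above model, let $t_c=\dfrac{2p}{d(1-p)}$. For every $\eta>0$, with probability tending to one, the network is admissible and*

$$
\frac{t_c}{1+\theta_h}-\eta\le\tau\le t_c+\eta.
$$

*In particular, with probability tending to one:*

1. *$F_1$ is non-convex if $p<\dfrac d{d+2}$;*
2. *$F_1$ is strongly convex if $p>\dfrac{d(1+\theta_h)}{d(1+\theta_h)+2}$.*

*If $\hat h\ge0$, then $\theta_h=0$ and the two thresholds coincide.*

*Proof.* We use a cell discretization of the kind customary for random geometric graphs [9].

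**Step 1: Equidistribution.** Tile $[-1,L+1]^d$ by cubes of side $\gamma$, where $1/\gamma\ge2$ is an integer. Consider the event that, in every cell, the numbers of anchors and of sensors are within a factor $1\pm\gamma$ of their means. By the Chernoff bound, it fails with probability at most

$$
4\Big(\frac{L+2}{\gamma}\Big)^d\exp\Big(-\tfrac13\min\{p,1-p\}\Lambda\gamma^{d+2}\Big).
$$

This tends to zero for each fixed $\gamma$, and hence also when $\gamma\to0$ sufficiently slowly. We make such a choice and work on this event. All $o(\cdot)$ terms below are uniform over the sensors and over the realizations in the event.

Let $\psi$ be a fixed bounded Riemann integrable function supported in $B(0,1)$. Let $O_\psi(z)$ be its oscillation on the open ball of radius $3\sqrt d\,\gamma$ about $z$. Since $\psi$ is continuous almost everywhere, dominated convergence gives $\int O_\psi\to0$.

At any point of a cell, $\psi(\cdot-x)$ differs from its cell average by at most the cell average of $O_\psi(\cdot-x)$. Summing over the anchors, we obtain for all $x\in[0,L]^d$

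$$
\Big|\sum_k\psi(a_k-x)-p\Lambda\int\psi\Big|\le p\Lambda\Big((1+\gamma)\int O_\psi+\gamma\int|\psi|\Big)=o(\Lambda). \tag{7}
$$

The same argument for the sensors, together with the noise bound, yields

$$
\delta_i=(1-p)\Lambda\int_{[0,L]^d}h(u-x_i^\star)\,du+o(\Lambda).
$$

The integral is at most $h_0$, with equality for sensors in $[1,L-1]^d$. Such sensors exist on our event, so

$$
\max_i\delta_i=(1-p)\Lambda h_0+o(\Lambda). \tag{8}
$$

**Step 2: Anchor terms.** Fix $i$, and put $z_k=a_k-x_i^\star$ and $b=\sum_k\omega_{ik}z_k$. Since $\omega_{ik}\ge h(z_k)$, (7) gives $m_i\ge p\Lambda h_0-o(\Lambda)$. Substituting $c_i=x_i^\star+b/m_i$ into the definition of $A_i$ gives

$$
A_i=2\sum_kh(z_k)\frac{z_kz_k^T}{\|z_k\|^2}-\frac{2bb^T+\|b\|^2I}{m_i}-\sum_k\omega_{ik}(r_{ik}^2-\|z_k\|^2)I.
$$

By (7) and radial symmetry, the first term is $(2p\Lambda h_0/d)I+o(\Lambda)$. The last term has norm at most $\varepsilon_\Lambda\sum_kh(z_k)=o(\Lambda)$.

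For the middle term, fix $\beta\in(0,1)$ and write $b=b'+b''$, where $b'$ collects the terms with $\|z_k\|\le\beta$. The Cauchy–Schwarz inequality and (7) give

$$
\frac{\|b'\|^2}{m_i}\le\sum_{\|z_k\|\le\beta}h(z_k)\le p\Lambda\operatorname{vol}B(0,\beta)+o(\Lambda).
$$

The function $h(z)z/\|z\|^2$, restricted to $\|z\|>\beta$, is bounded and odd. Hence $b''=o(\Lambda)$ by (7), and $\|b''\|^2/m_i=o(\Lambda)$. As $\beta$ is arbitrary, $\|b\|^2/m_i=o(\Lambda)$. Therefore

$$
\alpha_i=\frac{2p\Lambda h_0}{d}+o(\Lambda). \tag{9}
$$

By (8) and (9), the network is admissible for large $\Lambda$.

**Step 3: Links between sensors.** For all $i,j$, including $i=j$, let $\bar W_{ij}$ be the average of $h(u-u')$ over $u$ in the cell of sensor $i$ and $u'$ in the cell of sensor $j$. The difference $|h(x_i^\star-x_j^\star)-\bar W_{ij}|$ is at most the average of $O_h(x_i^\star-\cdot)$ over the cell of sensor $j$. Accounting for the noise and the diagonal entry, we get

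$$
\sum_j|W_{ij}-\bar W_{ij}|\le(1+\gamma)(1-p)\Lambda\int O_h+O(\varepsilon_\Lambda\Lambda)+1=o(\Lambda).
$$

The symmetric matrix $W-\bar W$ thus has operator norm $o(\Lambda)$.

Given $y\in\mathbb R^n$, define $\tilde y:\mathbb R^d\to\mathbb R$ to equal $\gamma^{-d}\sum_{i:\,x_i^\star\in C}y_i$ on each cell $C$, and zero elsewhere. Plancherel's theorem, followed by the Cauchy–Schwarz inequality in each cell, gives

$$
\begin{aligned}
y^T\bar Wy&=\iint h(u-u')\tilde y(u)\tilde y(u')\,du\,du'\\
&\ge-\theta_hh_0\int\tilde y^2\ \ge\ -\theta_hh_0(1+\gamma)(1-p)\Lambda\|y\|^2.
\end{aligned}
$$

Combined with (8), this shows that $\lambda_{\max}(D-W)\le(1+\theta_h)(1-p)\Lambda h_0+o(\Lambda)$.

**Step 4: Conclusion.** For every fixed $t\ge0$, the last two inequalities in (2) now give

$$
\frac{2p}d-t(1+\theta_h)(1-p)-o(1)\le\frac{\mu_t}{4\Lambda h_0}\le\frac{2p}d-t(1-p)+o(1).
$$

Thus $\mu_t$ is eventually positive when $t<t_c/(1+\theta_h)$ and eventually negative when $t>t_c$. Corollary 2 gives the bounds on $\tau$, and taking $t=1$ gives the two thresholds. □

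**Example 3.** Let

$$
h(z)=\frac{\operatorname{vol}\big(B(0,\frac12)\cap B(z,\frac12)\big)}{\operatorname{vol}B(0,\frac12)}.
$$

This profile is a normalized autocorrelation, so $\hat h\ge0$. Strong convexity of $F_1$ therefore has a sharp threshold at $p=d/(d+2)$, which is $1/2$ in the plane and $3/5$ in space. By the first assertion of Theorem 3, no profile has a lower threshold.

**Example 4.** For any profile, $\hat h(\xi)/h_0$ is an average of values of the Bessel function $J_0$ when $d=2$, and of $(\sin s)/s$ when $d=3$. The minima of these functions exceed $-0.403$ and $-0.218$, respectively. In particular, the following holds for the unit-weight disk model with probability tending to one.

| Dimension | $F_1$ is non-convex | $F_1$ is strongly convex |
|---|---|---|
| $2$ | $p<0.5$ | $p\ge0.584$ |
| $3$ | $p<0.6$ | $p\ge0.647$ |

## 5. Conclusion

We extended the single-source convexity criterion of Pun and So to sensor networks. The extension is exact when linked sensors share their anchor centroid. For every admissible network, it determines the critical weight within a factor of two, and no polynomial-time method achieves a smaller constant unless P = NP. In the dense Poisson model of Section 4, the best threshold over all profiles is the anchor fraction $d/(d+2)$.

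Two questions remain open. For profiles whose Fourier transform changes sign, including unit weights, we have only bracketed the transition. Also, our hard instances are not unit-disk networks, so the complexity of recognizing convexity within that class is not settled.
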